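# THE ORDERING CONE AND THE DIFFERENTIABILITY OF SOLUTIONS IN THE SCALARIZATION OF CONCAVE VECTOR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sterna-Karwat gave conditions, including a Lipschitz inverse for the objective, under which solutions of the Pascoletti–Serafini scalar problems are Lipschitz in the parameter. She deduced Hadamard differentiability on a dense set when the outcome space is separable and the decision space is reflexive. We show how far this can be improved under her conditions when the objective is concave and locally Lipschitz and the cone is closed and solid. In reflexive spaces, the solutions of all such problems are Hadamard differentiable wherever the marginal function is if and only if the cone is normal. For outcomes in a Hilbert space, $\ell_r$ or $L_r[0,1]$, $1<r<\infty$, they can be nowhere Fréchet differentiable if and only if the cone has no bounded base. For outcomes in $c_0$ they can be nowhere Gâteaux differentiable if and only if the cone is not normal. For the pointwise order of $C(K)$, with $K$ compact metric, this can happen if and only if $K$ is uncountable.

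*Mathematics subject classification*: 90 C 29, 90 C 31, 46 G 05, 46 B 40.

## 1. Introduction

The method of Pascoletti and Serafini [11] replaces the maximization of $f:X\to Y$ with respect to a cone $C$ by scalar problems depending on a point $p$ and a direction $q$. Sterna-Karwat [14] showed that their optimal value $m(p,q)$ and their solution $s(p,q)$ are locally Lipschitz. Her main assumptions are that $f(X)-C$ is closed and convex, that its boundary locally contains no segment parallel to $C$, and that $f$ has a Lipschitz inverse. She deduced that $s$ is Hadamard differentiable on a dense set if $Y$ is a separable Banach space spanned by $C$ and $X$ lies in a reflexive space $Z$ [14, Theorem 5.2].

One may try to enlarge the dense set, to obtain Fréchet derivatives, or to remove separability or reflexivity. For arbitrary objectives a simple shear obstructs such improvements (Section 7). We therefore keep the assumptions which give Lipschitz dependence, and suppose that $f$ is concave and locally Lipschitz, $X$ is closed and convex, and $C$ is closed with nonempty interior. We obtain the following exact limits.

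- Let $Y$ and $Z$ be reflexive. If $C$ is normal, then $s$ has one-sided directional derivatives everywhere and is Hadamard differentiable wherever $m$ is, without separability. For every cone which is not normal both conclusions can fail (Section 4).
- Let $Y$ be reflexive. If $C$ has a bounded base, then $s$ inherits Fréchet differentiability and quadratic remainders from $m$. For every other cone $s$ can have a quadratic remainder nowhere. In Hilbert spaces, $\ell_r$ and $L_r[0,1]$, $1<r<\infty$, it can then also be nowhere Fréchet differentiable (Section 5).
- Let $Y^*$ be separable and $C$ normal. Then $s$ is Hadamard differentiable almost everywhere for every Banach space $Z$. It can be nowhere differentiable for every non-normal cone in $c_0$, and for the positive cone of $C(K)$ with $K$ compact, metric and uncountable (Section 6).

In all these examples $m$ is of class $C^\infty$, so the failure cannot be detected from the maximal values.

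The differentiability results in [7, 11] concern smooth finite-dimensional problems, and [10] studies the scalar function with a fixed direction. The closest work in Banach spaces is on convex operators, by Borwein [4] and by Veselý and Zajíček [16]. From that theory we take the use of monotone difference quotients and strictly positive functionals. It concerns $f$ itself, whereas $s$ involves $f^{-1}$, and regularity need not pass to a Lipschitz inverse in infinite dimensions [6, 8, 9]. Moreover, the solutions may all lie where $f$ is not differentiable.

The coordinatewise absolute value and the curves $(n^{-1}\sin nt)_n$ and $t\mapsto|t-\cdot|$ are classical nondifferentiable mappings (compare [3]). Our contribution in using them is to fit them into problems with a prescribed cone and a smooth marginal function, and to prove the matching positive results.

## 2. Preliminaries

Throughout, $Y$ and $Z$ are real Banach spaces and $\dim Y\ge2$. An *ordering cone* is a closed convex cone $C\subseteq Y$ with nonempty interior which admits a *strictly positive* functional, that is, some $\varphi\in Y^*$ positive on $C\setminus\{0\}$. The proof of Lemma 2.1(b) shows that the last requirement already follows from the assumptions of [14].

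We write $y\le y'$ for $y'-y\in C$ and fix $e\in\operatorname{int}C$. There is a constant $k$ with $\pm y\le k\|y\|e$ for all $y$. Let $C^*$ be the cone of functionals nonnegative on $C$, and let $\Lambda=\{\lambda\in C^*:\|\lambda\|\le1\}$. The set $\Lambda$ is weak\* compact and separates points.

The cone has a *bounded base* if some $\lambda\in Y^*$ satisfies $\lambda(c)\ge\|c\|$ on $C$. It is *normal* if $0\le y\le y'$ implies $\|y\|\le\mathrm{const}\,\|y'\|$. For a normal cone there is $\kappa$ such that [13, Chapter V]

$$\|y\|\le\kappa\sup_{\lambda\in\Lambda}|\lambda(y)|\qquad(y\in Y).\tag{1}$$

A cone with a bounded base is normal. The ordering cone $\{(t,y)\in\mathbf R\times\ell_2:\|y^-\|\le t\}$ is normal and has no bounded base.

Let $X\subseteq Z$ be closed and convex, and let $G\supseteq X$ be open and convex. Let $f:G\to Y$ be locally Lipschitz and *concave*, that is,
$$f((1-t)x+tx')\ge(1-t)f(x)+tf(x')\qquad(0\le t\le1).$$
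A mapping is *convex* if its negative is concave. The problem $P(p,q)$ is to maximize $t$ subject to $x\in X$ and $f(x)\ge p+tq$. The set $A=f(X)-C$ is convex, and we put
$$m(p,q)=\sup\{t:p+tq\in A\},\qquad g(p,q)=p+m(p,q)q.$$

We call these data, together with a nonempty open set $W\subseteq Y\times Y$, a *concave problem* if $A$ is closed and the following hold for every $z=(p,q)\in W$.

(H1) The value $m(z)$ is finite and $p+\mathbf Rq$ meets $\operatorname{int}A$.

(H2) Near $g(z)$, the boundary $\partial A$ contains no segment $[y,y+c]$ with $c\in C\setminus\{0\}$.

(H3) The problem $P(p,q)$ has a unique solution $s(z)\in X$, the mapping $s$ is continuous at $z$, and $f$ has a Lipschitz inverse on a neighbourhood of $s(z)$.

These are the assumptions of [14, Theorem 4.1] in our setting. By [14, Sections 3 and 4], $g=f\circ s$, and $m$, $g$, $s$ are locally Lipschitz on $W$. We denote by $L$ a Lipschitz constant for $f$ and its inverse near the solution considered.

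For locally Lipschitz mappings, Gâteaux and Hadamard differentiability coincide. A mapping $F$ has a *quadratic remainder* at $z$ if $F(z+u)=F(z)+Tu+O(\|u\|^2)$ for some bounded linear $T$. Standard facts on concave functions and their supergradients may be found in [12].

**LEMMA 2.1.** *Consider a concave problem and $z=(p,q)\in W$.*

(a) *If $F$ is $m$, $g$ or $s$ and $u=(a,b)\to0$, then $F(z+u)=F(p+a+m(z)b,q)+O(\|u\|^2)$.*

(b) *The function $m(\cdot,q)$ is concave. If $-\varphi$ is one of its supergradients at $p$, then $\varphi(q)=1$, $\varphi\le\varphi(g(z))$ on $A$, and $\varphi$ is strictly positive.*

(c) *If $Y$ is reflexive or $Y^*$ is separable, then $m$ is Fréchet differentiable on a residual subset of $W$.*

**PROOF.** (a) Choose $t_0<m(z)$ with $p+t_0q\in\operatorname{int}A$. Put $t_1=m(z+u)$ and $p'=p+a+t_1b$. For small $u$ we have $t_0<t_1$, $p'+t_0q\in\operatorname{int}A$ and $p'+t_1q=g(z+u)\in\partial A$. Convexity gives $m(p',q)=t_1$, so $F(z+u)=F(p',q)$. Now use $t_1=m(z)+O(\|u\|)$.

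(b) Concavity follows from convexity of $A$. The identity $m(p+tq,q)=m(z)-t$ gives $\varphi(q)=1$. For $y\in A$,
$$0\le m(y,q)\le m(z)-\varphi(y-p)=\varphi(g(z)-y).$$
If $c\in C\setminus\{0\}$, then (H2) gives $t>0$ with $g(z)-tc\in\operatorname{int}A$. Hence $\varphi(c)>0$.

(c) The concave function $m(\cdot,q)$ is Fréchet differentiable at $p$ exactly when
$$\inf_{t>0}\ \sup_{\|h\|=1}t^{-1}\bigl(2m(p,q)-m(p+th,q)-m(p-th,q)\bigr)=0.$$
Since $m$ is locally Lipschitz, this defines a $G_\delta$ subset of $W$. It is dense because $Y$ is an Asplund space. Apply (a). ∎

By (a), we may study directional derivatives, differentiability and quadratic remainders with $q$ fixed. We then write $m(p)$, $g(p)$, $s(p)$.

The next lemma is standard in the theory of convex operators.

**LEMMA 2.2.** *Let $C$ be normal, $x\in G$, $v\in Z$, and $u_t=t^{-1}(f(x+tv)-f(x))$.*

(a) *If $Y$ is reflexive, then $u_t$ converges in norm as $t\downarrow0$.*

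(b) *If $\lambda(u_t)$ converges as $t\to0$ for each $\lambda\in\Lambda$, then $u_t$ converges in norm as $t\to0$.*

**PROOF.** For small $t\ne0$ the family $u_t$ is bounded and decreasing in $t$. In (a), let $u$ be a weak cluster point. The continuous functions $\lambda\mapsto\lambda(u-u_t)$ on $\Lambda$ decrease to zero as $t\downarrow0$. Apply Dini's theorem and (1). In (b), apply Dini's theorem to $\lambda(u_{-t}-u_t)$, which dominates $|\lambda(u_{t'}-u_{t''})|$ for $0<|t'|,|t''|\le t$. ∎

## 3. Construction of problems with a prescribed cone

A concave perturbation of the identity may destroy (H2), however small its Lipschitz constant. We prevent this by measuring the perturbation in a second seminorm. For a strictly positive $\varphi$ with $\varphi(e)=1$, put
$$\|y\|_\varphi=\inf\{\varphi(c+c'):y=c-c',\ c,c'\in C\}.$$
This seminorm is continuous and equals $\varphi$ on $C$. If $\xi\in Y^*$ and $|\xi|\le k\varphi$ on $C$, then $|\xi(y)|\le k\|y\|_\varphi$ on $Y$.

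**LEMMA 3.1.** *Let $\Gamma:Y\to Y$ be convex, with Lipschitz constant at most $1/4$ both for $\|\cdot\|$ and for $\|\cdot\|_\varphi$. Then*
$$G=Z=Y,\qquad f=I-\Gamma,\qquad X=\{\varphi\le0\},\qquad W=Y\times\operatorname{int}C$$
*define a concave problem. If $\Phi=\varphi\circ f^{-1}$, then $m(p,q)$ is the only root of $\Phi(p+tq)=0$, and*

$$\Phi(y+c)-\Phi(y)\ge\tfrac23\varphi(c)\qquad(y\in Y,\ c\in C).\tag{2}$$

**PROOF.** By the contraction principle, $f$ is a bijection with Lipschitz inverse. Put $x=f^{-1}(y)$ and $x'=f^{-1}(y+c)$. Then $x'-x-c=\Gamma(x')-\Gamma(x)$, so
$$\|x'-x-c\|_\varphi\le\tfrac14\bigl(\|x'-x-c\|_\varphi+\varphi(c)\bigr).$$
Thus $|\varphi(x'-x-c)|\le\varphi(c)/3$, which gives (2).

It follows that $A=f(X)=\{\Phi\le0\}$ is closed, and that no two distinct points of $\partial A$ are comparable. For $q\in\operatorname{int}C$, the function $t\mapsto\Phi(p+tq)$ is an increasing bijection of $\mathbf R$. Hence (H1)–(H3) hold, with $s=f^{-1}\circ g$. ∎

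Call $(\varphi,\xi)$ an *admissible pair* if $\varphi$ is strictly positive, $\varphi(e)=1$, $\xi\ne0$, $\xi(e)=0$, and $|\xi|\le\varphi$ on $C$. Such pairs always exist. Indeed, since $C^*$ separates points, there are two distinct strictly positive functionals equal to $1$ at $e$. Take their half-sum and half-difference.

**LEMMA 3.2.** *Let $(\varphi,\xi)$ be admissible, and choose $d$ with $\varphi(d)=0$ and $\xi(d)=1$. Let $\eta:[-1,1]\to Y$ be Lipschitz. Suppose that $\eta(t)+t^2e$ is convex and that $\varphi\circ\eta$ has a Lipschitz derivative. Then there is a concave problem with $Z=Y$ for which $m$ is real analytic on $W$ and*
$$s=s_0+\varepsilon\,\eta\circ\tau.$$
*Here $\varepsilon>0$, the mapping $s_0$ has a locally Lipschitz derivative, and $\tau:W\to\,]-1,1[$ is analytic with nowhere vanishing derivative. Moreover, $(td,e)\in W$ and $\tau(td,e)=t$ for $|t|<1$.*

**PROOF.** The two functions $(\varphi\pm\xi)(\eta(t)+t^2e)$ are convex, and their sum has a Lipschitz derivative. Hence each has a Lipschitz derivative, and so does
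$$\beta(t)=\varphi(\eta(t))e+\xi(\eta(t))d.$$
Since $e\in\operatorname{int}C$, the curve $\gamma(t)=\eta(t)-\beta(t)+kt^2e$ is convex for large $k$. It satisfies $\xi\circ\gamma=0$ and $\varphi(\gamma(t))=kt^2$.

Choose $k'$ so that all difference quotients of $\gamma$ lie between $-k'e$ and $k'e$. Put $\gamma(\pm t)=\gamma(\pm1)+k'(t-1)e$ for $t>1$. This extension is convex and Lipschitz, so Lemma 3.1 applies to $\Gamma=\varepsilon\gamma\circ\xi$ for small $\varepsilon$. As $\xi\circ\gamma=0$,
$$f^{-1}(y)=y+\varepsilon\gamma(\xi(y)),\qquad\text{and}\qquad\Phi(y)=\varphi(y)+\varepsilon k\,\xi(y)^2\ \text{ when }|\xi(y)|\le1.$$

Put $\tau=\xi\circ g$, and restrict $W$ to the set where $|\tau|<1$. By (2) and the implicit function theorem, $m$ is analytic there. The derivative of $g$ in $p$ is the identity on $\ker\Phi'(g)$. The functional $\xi$ does not vanish on this hyperplane, so $\tau'\ne0$. Finally, $s=g+\varepsilon\gamma\circ\tau$ has the required form, and $\tau(td,e)=t$ because $\xi(e)=0$. ∎

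Through each $z\in W$ there is a line on which $\tau$ is a local diffeomorphism. Therefore $s$ is Gâteaux differentiable at $z$ only if $\eta$ is differentiable at $\tau(z)$. The same implication holds for quadratic remainders.

## 4. Hadamard differentiability of solutions and normal cones

Weak limits of difference quotients are a familiar tool in sensitivity analysis (see, for instance, [5]). Here (H2) identifies the limit, and the Lipschitz inverse gives convergence in norm.

**PROPOSITION 4.1.** *Consider a concave problem with $Y,Z$ reflexive and $C$ normal. Then $s$ has one-sided directional derivatives at every point of $W$ and is Hadamard differentiable wherever $m$ is. Each curve $t\mapsto s(p+th,q)$ is differentiable outside a countable set.*

**PROOF.** Fix $(p,q)\in W$ and put $x=s(p)$. By Lemma 2.2(a), the one-sided derivative $D(v)=f'(x;v)$ exists for all $v$. The mapping $D$ is Lipschitz, concave and positively homogeneous. Also $f(x+v)-f(x)\le D(v)$ whenever $x+v\in G$. Let $T$ be the closed convex cone generated by $X-x$.

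Given $h\in Y$, put
$$w=g'(p;h)=h+m'(p;h)q,\qquad v_t=t^{-1}(s(p+th)-x).$$
We claim that

$$v\in T\ \text{ and }\ D(v)\ge w\quad\text{imply}\quad v_t\to v\ \text{ as }t\downarrow0.\tag{3}$$

Choose a supergradient $-\varphi$ of $m$ at $p$ with $m'(p;h)=-\varphi(h)$. By Lemma 2.1(b), $\varphi(w)=0$ and $\varphi\circ D\le0$ on $T$. Thus $D(v)-w\in C$ and $\varphi(D(v)-w)\le0$. Strict positivity gives $D(v)=w$. Consequently
$$\|s(p+th)-x-tv\|\le L\|g(p+th)-f(x+tv)\|=o(t),$$
which proves (3).

The set $\{(v,y):v\in T,\ D(v)\ge y\}$ is closed and convex, hence weakly closed. It contains $(v_t,t^{-1}(g(p+th)-g(p)))$. Any weak cluster point of the bounded family $v_t$ therefore satisfies the assumption of (3). So $s'(p;h)$ exists.

Suppose that $m'(p;h_1+h_2)=m'(p;h_1)+m'(p;h_2)$. The vector $v=s'(p;h_1)+s'(p;h_2)$ lies in $T$, and superadditivity of $D$ gives $D(v)\ge g'(p;h_1+h_2)$. By (3), $v=s'(p;h_1+h_2)$. Thus $s'(p;\cdot)$ is linear whenever $m'(p;\cdot)$ is. Taking $h_2=-h_1$ gives the last assertion, since a concave function of one variable has only countably many corners. ∎

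**PROPOSITION 4.2.** *Let $C$ be a non-normal ordering cone in any Banach space $Y$. Let $E\subset\,]-1,1[$ be a nonempty compact set of measure zero. There are $d\in Y$ and a concave problem, with $Z=Y$ and $m$ analytic, such that $t\mapsto s(td,e)$ has no right derivative at any point of $E$.*

**PROOF.** Choose finite unions of open intervals $]-1,1[\,\supseteq U_1\supseteq U_2\supseteq\dots\supseteq E$ such that $U_{n+1}$ has measure at most $\rho_n/n$, where $\rho_n=\operatorname{dist}(E,\mathbf R\setminus U_n)$. Then $\rho_n\to0$. Take smooth functions $\chi_n$ with values in $[0,1]$, supported in $U_n\setminus U_{n+1}$, such that $\int_{U_n}(1-\chi_n)\le2\rho_n/n$. Put $\psi_n(t)=\int_0^t\chi_n$, and choose $0<\varepsilon_n\le2^{-n}$ with $\varepsilon_n|\psi_n''|\le2^{-n}$.

Since $C$ is not normal, there are unit vectors $w_n$ with $0\le w_n\le\varepsilon_ne$. This sequence has no convergent subsequence, as a limit $w$ would satisfy $0\le w\le0$.

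Put $\eta=\sum\psi_nw_n$. The $\chi_n$ have disjoint supports, so $\eta$ has Lipschitz constant at most $1$. Moreover,
$$\psi_n''w_n\ge-2^{-n}e,\qquad|\psi_n''\varphi(w_n)|\le2^{-n}$$
for any admissible pair $(\varphi,\xi)$. Hence Lemma 3.2 applies. For $t\in E$,
$$\|\rho_n^{-1}(\eta(t+\rho_n)-\eta(t))-w_n\|\le4/n,$$
so $\eta$ has no right derivative at $t$. ∎

The two propositions and Lemma 2.1(c) give the first characterization.

**THEOREM 4.1.** *For an ordering cone $C$ in a reflexive space $Y$ the following are equivalent.*

(i) *The cone $C$ is normal.*

(ii) *In every concave problem with $Z$ reflexive, $s$ has one-sided directional derivatives at every point of $W$.*

(iii) *In every concave problem with $Z$ reflexive, $s$ is Hadamard differentiable wherever $m$ is.*

*When they hold, $s$ is Hadamard differentiable on a residual subset of $W$ in every such problem, whether or not $Y$ is separable.*

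Without normality, separability cannot be removed from [14, Theorem 5.2].

**PROPOSITION 4.3.** *There is a concave problem in a nonseparable Hilbert space $Z=Y$ for which $m$ is analytic and $s$ is nowhere Gâteaux differentiable on $W$.*

**PROOF.** Take $\psi_n$, $\varepsilon_n$, $\rho_n$ as above for $E=\{0\}$. Let $J$ be uncountable and $Y=\mathbf R\oplus\ell_2(J)\oplus\ell_2(J\times\mathbf N)$. Define $(Sw)_{j,n}=\varepsilon_nw_{j,n}$ and $\Psi(x)_{j,n}=\psi_n(x_j)$, so that $\Psi$ is Lipschitz. Put
$$C=\{(a,x,w):a\ge\|x\|+\|Sw\|\},\qquad X=\{(a,x,w):a\le0,\ \|x\|\le1\},$$
$$f(a,x,w)=\bigl(a-\tfrac14\|x\|^2,\ x,\ w-\tfrac14\Psi(x)\bigr).$$
This $f$ is a bijection, locally Lipschitz in both directions. It is concave, because $\sum\varepsilon_n|\psi_n''|\le1$ gives
$$\bigl\|S\bigl[(1-t)\Psi(x)+t\Psi(x')-\Psi((1-t)x+tx')\bigr]\bigr\|\le t(1-t)\|x-x'\|^2.$$

The set $A$ is given by $a\le-\|x\|^2/4$ for $\|x\|\le1$, and by $a\le3/4-\|x\|$ for $\|x\|\ge1$. Hence (H1)–(H3) hold and $m$ is analytic on a small neighbourhood $W$ of $(0,e)$, where $e=(1,0,0)$. We may also assume that the middle component of $g$ has a surjective derivative throughout $W$.

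Differentiability of $s$ at a point would therefore give all directional derivatives of $\Psi$ at some $x$. But $x_j=0$ for some $j$. The difference quotient of $\Psi$ in the $j$th coordinate direction, with step $\rho_n$, is within $4/n$ of the basis vector indexed by $(j,n)$. These quotients do not converge. ∎

## 5. Fréchet differentiability of solutions and bounded bases

**PROPOSITION 5.1.** *Let $Y$ be reflexive and let $C$ have a bounded base. In every concave problem, $s$ is Fréchet differentiable wherever $m$ is, and has a quadratic remainder wherever $m$ has one.*

**PROOF.** Let $m(\cdot,q)$ have Fréchet derivative $-\varphi$ at $p$. Choose $\lambda$ with $\lambda(c)\ge\|c\|$ on $C$. The set $\{c\in C:\lambda(c)=1\}$ is weakly compact, so strict positivity gives $\delta>0$ with $\varphi(c)\ge2\delta\|c\|$ on $C$. Supergradients at nearby points tend to $-\varphi$ in norm. Hence their negatives are at least $\delta\|c\|$ on $C$.

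For $p_0,p_1$ near $p$ and $0\le t\le1$, put
$$p_t=(1-t)p_0+tp_1,\qquad x_t=(1-t)s(p_0)+ts(p_1),$$
$$\Delta=m(p_t)-(1-t)m(p_0)-tm(p_1).$$
Concavity gives $f(x_t)=g(p_t)-\Delta q+c$ with $c\in C$. Since $f(x_t)\in A$, Lemma 2.1(b) at $p_t$ yields $\delta\|c\|\le\Delta$. Therefore

$$\|x_t-s(p_t)\|\le k\Delta,\qquad k=L(\|q\|+\delta^{-1}).\tag{4}$$

Thus $s(\cdot,q)$ is delta-convex near $p$ with control function $-km$, in the sense of [15], and we conclude as in that theory. For small $h$, put $v_t=t^{-1}(s(p+th)-s(p))$ and $\mu_t=t^{-1}(m(p+th)-m(p))$. By (4),
$$\|v_{t'}-v_t\|\le k(\mu_{t'}-\mu_t)\qquad(0<t'<t\le1).$$
Hence $s'(p;h)$ exists and
$$\|s(p+h)-s(p)-s'(p;h)\|\le k\,|m(p+h)-m(p)+\varphi(h)|.$$
Applying (4) to the midpoint of $p+th_1$ and $p+th_2$, and letting $t\downarrow0$, shows that $s'(p;\cdot)$ is additive. Both assertions follow. ∎

Suppose now that $Y$ is reflexive and $C$ has no bounded base. For a strictly positive $\varphi$ there are unit vectors $c_j\in C$ with $\varphi(c_j)\to0$. Their weak cluster points lie in $C\cap\ker\varphi=\{0\}$. Thus *$C$ contains a weakly null sequence of unit vectors.*

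**PROPOSITION 5.2.** *Let $C$ be an ordering cone without a bounded base in a reflexive space $Y$. There is a concave problem, with $Z=Y$ and $m$ analytic, for which $s$ has a quadratic remainder at no point of $W$.*

**PROOF.** Fix an admissible pair and put $h_0=1$. We construct curves $\eta_n$ and lengths $h_n$ inductively.

Given $\delta>0$, Mazur's theorem provides unit vectors $b_1,\dots,b_N\in C$, with repetitions allowed, such that
$$\varphi(b_i)\le8^{-n},\qquad\|b_1+\dots+b_N\|\le\delta N.$$
Divide $[-1,1]$ into intervals of equal length $h_n\le h_{n-1}/2$. Let $u_n$ take the values $b_1,\dots,b_N$ cyclically on these intervals. Define $\eta_n$ by $\eta_n''=4^nu_n$ and $\eta_n(-1)=\eta_n'(-1)=0$. Then $\|\eta_n'\|\le4^n(2\delta+Nh_n)$. Choosing first $\delta$ and then $h_n$, we arrange that $\|\eta_n'\|\le2^{-n}h_{n-1}$.

The sum $\eta=\sum\eta_n$ is convex and Lipschitz. Since $0\le(\varphi\circ\eta_n)''\le2^{-n}$, Lemma 3.2 applies.

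Let $[a,b]$ be an interval of the $n$th partition, and consider $\eta(a)+\eta(b)-2\eta((a+b)/2)$. The contribution of $\eta_n$ has norm $4^nh_n^2/4$. That of $\eta_j$ has norm at most $4^jh_n^2/4$ for $j<n$, and at most $2^{-j}h_n^2$ for $j>n$. The whole expression therefore has norm at least $(4^n/6-1)h_n^2$. Every point lies in such an interval for every $n$, so $\eta$ has a quadratic remainder nowhere. ∎

In the classical reflexive spaces even the first Fréchet derivative can be lost. We use the following standard facts [1]. Put $\rho=2$ for an infinite-dimensional Hilbert space, $\rho=r$ for $\ell_r$, and $\rho=\min(r,2)$ for $L_r[0,1]$. Then the space contains a complemented copy of $\ell_\rho$. Also, each weakly null sequence of unit vectors has a basic subsequence $(c_n)$ satisfying

$$\Bigl\|\sum a_nc_n\Bigr\|\le\mathrm{const}\,\Bigl(\sum|a_n|^\rho\Bigr)^{1/\rho}.\tag{5}$$

In $L_r$ this follows from unconditionality of the Haar basis and type $\rho$.

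**PROPOSITION 5.3.** *Let $Y$ be a Hilbert space, $\ell_r$ or $L_r[0,1]$, where $1<r<\infty$. Let $C$ be an ordering cone without a bounded base. There is a concave problem, with $Z=Y$ and $W=Y\times\operatorname{int}C$, for which $m$ is of class $C^\infty$ and $s$ is nowhere Fréchet differentiable.*

**PROOF.** The complemented copy of $\ell_\rho$ gives functionals $\xi_n$ of norm one with $\|(\xi_n(y))\|_\rho\le\mathrm{const}\,\|y\|$. The subspace $C^*-C^*$ separates points, so it is norm dense in $Y^*$ by reflexivity. After a summable perturbation and normalization, we may assume $\xi_n=\lambda_n-\lambda_n'$ with $\lambda_n,\lambda_n'\in C^*$.

Add small positive multiples of all the $\lambda_n+\lambda_n'$ to a strictly positive functional, and normalize. We obtain a strictly positive $\varphi$ with $\varphi(e)=1$, and numbers $k_n$ such that $|\xi_n|\le k_n\varphi$ on $C$.

Put $\psi_n(t)=(t^2+n^{-2})^{1/2}-n^{-1}$. This function is convex, $|\psi_n'|\le1$, and $|t|-1/n\le\psi_n(t)\le|t|$. Choose a basic sequence of unit vectors $c_n\in C$ satisfying (5) and

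$$\varphi(c_n)\,k_n^j\sup|\psi_n^{(j)}|\le2^{-n}\qquad(1\le j\le n).\tag{6}$$

Define the convex mapping
$$\Gamma(y)=\varepsilon\sum_n\psi_n(\xi_n(y))\,c_n.$$
By (5) and (6), for small $\varepsilon$ it has Lipschitz constant at most $1/8$ both for $\|\cdot\|$ and for $\|\cdot\|_\varphi$. Take the problem given by Lemma 3.1.

Let $\hat Y$ be the completion of $(Y,\|\cdot\|_\varphi)$ modulo its null space. By (6), the same series defines a $C^\infty$ contraction $\hat\Gamma$ of $\hat Y$. Thus $I-\hat\Gamma$ is a $C^\infty$ diffeomorphism. The function $\Phi$ is the composition of the natural map $Y\to\hat Y$, the inverse of $I-\hat\Gamma$, and the extension of $\varphi$. So $\Phi$ is of class $C^\infty$, and by (2) so are $m$ and $g$.

Suppose that $s(\cdot,q)$ has a Fréchet derivative $S$ at $p$. Put $x=s(p)$ and $H=\ker\Phi'(g(p))$. We have $s=g+\Gamma\circ s$, and $g'(p)$ is the identity on $H$. Hence
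$$\Gamma(x+Sh)-\Gamma(x)=Sh-h+o(\|h\|)\qquad(h\in H).$$
It follows that $\|Sh-h\|\le\|Sh\|/8$, so $\|Sh-h\|\le\|h\|/7$ on $H$. It also follows that

$$\Gamma(x+Sh)+\Gamma(x-Sh)-2\Gamma(x)=o(\|h\|)\qquad(h\in H).\tag{7}$$

There is a projection onto the hyperplane $H$ of norm less than $3$, and $\xi_n\to0$ pointwise. So for large $n$ there are unit vectors $h_n\in H$ with $\xi_n(h_n)\ge1/3$. Then $\xi_n(Sh_n)\ge1/6$. For $h=th_n$ with $t>0$, the coefficient of $c_n$ on the left of (7) is at least
$$2\varepsilon\bigl(t/6-|\xi_n(x)|-1/n\bigr),$$
which tends to $\varepsilon t/3$. The coefficient functionals of $(c_n)$ are uniformly bounded, so this contradicts (7). ∎

If the cone in this example is normal, then $s$ is everywhere Hadamard differentiable by Proposition 4.1.

Propositions 5.1–5.3 and Lemma 2.1(c) give the second characterization.

**THEOREM 5.1.** *For an ordering cone $C$ in a reflexive space $Y$ the following are equivalent.*

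(i) *The cone $C$ has a bounded base.*

(ii) *In every concave problem, $s$ is Fréchet differentiable wherever $m$ is, and has a quadratic remainder wherever $m$ has one.*

(iii) *In every concave problem with $m$ analytic, $s$ has a quadratic remainder at some point of $W$.*

*If $Y$ is a Hilbert space, $\ell_r$ or $L_r[0,1]$, $1<r<\infty$, they are also equivalent to the following.*

(iv) *In every concave problem, $s$ is Fréchet differentiable at some point of $W$.*

## 6. Differentiability of solutions without reflexivity

Rademacher's theorem fails for mappings into spaces such as $c_0$. We replace it by an argument on the supergradients of the functions $\lambda\circ f$.

For $z\in W$, let $R(z)$ be the set of pairs $(\lambda,x^*)\in\Lambda\times Z^*$ such that $x^*$ is a supergradient of $\lambda\circ f$ at $s(z)$. This set is weak\* compact. For each of its elements,

$$\Delta_{\lambda,x^*}(u):=x^*(s(z+u)-s(z))-\lambda(g(z+u)-g(z))\ge0.\tag{8}$$

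**LEMMA 6.1.** *Consider a concave problem with $C$ normal, and let $m$ be Gâteaux differentiable at $z$. Suppose that $\Delta_{\lambda,x^*}(tu)=o(t)$ as $t\downarrow0$, for every $u\in Y\times Y$ and every $(\lambda,x^*)\in R(z)$. Then $s$ is Hadamard differentiable at $z$.*

**PROOF.** Fix $u$, and put $x=s(z)$, $w=g'(z)u$ and $v_t=t^{-1}(s(z+tu)-x)$. Suppose that $v\in Z$ and $\varepsilon>0$ satisfy

$$|x^*(v)-\lambda(w)|\le\varepsilon\qquad\text{for all }(\lambda,x^*)\in R(z).\tag{9}$$

Put $y_t=t^{-1}(f(x+tv)-f(x))$. As $t\downarrow0$, the number $\lambda(y_t)$ increases to $\min\{x^*(v):(\lambda,x^*)\in R(z)\}$. Thus $\lambda(y_t-w)\le\varepsilon$, and the open sets $\{\lambda\in\Lambda:\lambda(y_t-w)>-2\varepsilon\}$ increase to $\Lambda$. By compactness and (1), $\|y_t-w\|\le2\kappa\varepsilon$ for small $t$. The Lipschitz inverse now gives

$$\limsup_{t\downarrow0}\|v_t-v\|\le2\kappa L\varepsilon.\tag{10}$$

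The functions $(\lambda,x^*)\mapsto x^*(v_{1/n})-\lambda(w)$ are continuous and uniformly bounded on $R(z)$. By assumption they tend to zero pointwise, hence weakly in $C(R(z))$. By Mazur's theorem, for every $\varepsilon>0$ some convex combination $v$ of the $v_{1/n}$ satisfies (9). So (10) shows that $v_t$ is Cauchy as $t\downarrow0$.

Its limit satisfies $x^*(v)=\lambda(g'(z)u)$ on $R(z)$. By (10), it is the only vector with this property. Hence it depends linearly on $u$. ∎

Below, *almost everywhere* means outside a set which is exceptional in the sense of Aronszajn [2]. Such sets have empty interior, and their countable unions are exceptional. A real locally Lipschitz function on an open subset of a separable Banach space is Gâteaux differentiable almost everywhere.

**PROPOSITION 6.1.** *Let $Y^*$ be separable and $C$ normal. In every concave problem, whatever the Banach space $Z$, the mapping $s$ is Hadamard differentiable almost everywhere and on a residual subset of $W$.*

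**PROOF.** We first show that $Z^*$ is separable. The mapping $f$ is bi-Lipschitz on some open ball of $Z$, so $Z$ is separable. Continuous concave functions on this ball are therefore generically Gâteaux differentiable. Hence there is a point at which $\lambda\circ f$ is Gâteaux differentiable for all $\lambda$ in a countable norm dense subset of $\Lambda$, and so for all $\lambda\in\Lambda$. By Lemma 2.2(b), $f$ is Gâteaux differentiable there. Its derivative embeds $Z$ isomorphically in $Y$, so $Z^*$ is separable.

At almost every $z$, the function $m$ and the functions $x^*\circ s$, for $x^*$ in a countable dense subset of $Z^*$, are Gâteaux differentiable. The same then holds for every $x^*\in Z^*$. The function in (8) has a minimum at $u=0$, so its derivative vanishes there. Lemma 6.1 applies.

For the last assertion, take the closed balls $B$ of $Y^*\times Z^*$ with rational radii and centres in a countable dense set. By weak\* compactness, each set $\{z:R(z)\cap B\ne\emptyset\}$ is closed in $W$. The points lying on none of their boundaries form a residual set.

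At such a point $z$, each $(\lambda,x^*)\in R(z)$ is the norm limit, as $u\to0$, of suitable pairs $(\lambda_u,x_u^*)\in R(z+u)$. The supergradient inequality at $s(z+u)$ gives
$$0\le\Delta_{\lambda,x^*}(u)\le\mathrm{const}\,\bigl(\|x^*-x_u^*\|+\|\lambda-\lambda_u\|\bigr)\|u\|=o(\|u\|).$$
Apply Lemmas 2.1(c) and 6.1. ∎

Neither assumption of this proposition can be omitted.

**PROPOSITION 6.2.** *In each of the following cases there is a concave problem, with $Z=Y$ and $m$ analytic, for which $s$ is nowhere Gâteaux differentiable on $W$.*

(a) *$Y=c_0$, and $C$ is any non-normal ordering cone.*

(b) *$Y=C(K)$ with the pointwise order, and $K$ is an uncountable compact metric space.*

**PROOF.** It suffices to find a nowhere differentiable curve satisfying the assumptions of Lemma 3.2.

(a) Take unit vectors $w_n$ with $0\le w_n\le2^{-n}e$. They have no convergent subsequence, so we may assume that they are uniformly separated and converge coordinatewise. The differences $w_{2n}-w_{2n-1}$ are bounded, bounded away from zero, and coordinatewise null. They therefore have a subsequence $(u_n)$, equivalent to the unit vector basis of $c_0$, with $\pm u_n\le4^{-n}e$.

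The curve
$$\eta(t)=\sum n^{-1}\sin(nt)\,u_n$$
is Lipschitz. Since $n4^{-n}\le2^{-n}$, it satisfies the other assumptions of Lemma 3.2 for any admissible pair. A derivative at $t$ would have coefficients $\cos nt$. These do not tend to zero, because $\cos2nt=2\cos^2nt-1$.

(b) Take $e=1$ and a Cantor set $K_0\subseteq K$. Binary expansion and Tietze's theorem give a probability measure $\mu$ with support $K_0$ and a continuous $\theta:K\to[-1,1]$ carrying $\mu$ to the uniform distribution. Put $\delta=\operatorname{dist}(\cdot,K_0)$ and
$$\eta(t)=\bigl((t-\theta)^2+\delta^2\bigr)^{1/2}\in C(K).$$
This curve is convex and Lipschitz. It is nowhere differentiable, since for every $t_0$ there is $\omega\in K_0$ with $\eta(t)(\omega)=|t-t_0|$.

Let $\{\omega_j\}$ be a countable dense subset of $K\setminus K_0$, possibly empty. Put
$$\varphi(y)=a\Bigl(\int y\,d\mu+\sum_j2^{-j}\delta(\omega_j)y(\omega_j)\Bigr),\qquad\xi(y)=a\int y\theta\,d\mu,$$
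where $a>0$ makes $\varphi(e)=1$. This pair is admissible. We have $\int\eta(t)\,d\mu=(1+t^2)/2$, and the second derivative of $\eta(t)(\omega_j)$ lies between $0$ and $1/\delta(\omega_j)$. Thus $\varphi\circ\eta$ has a Lipschitz derivative. ∎

The positive cone of $C(K)$ is normal, and $C(K)^*$ is separable when $K$ is countable. We obtain the third characterization.

**THEOREM 6.1.** *Let $Y=c_0$ with any ordering cone, or let $Y=C(K)$ with the pointwise order, where $K$ is compact and metric. The following are equivalent.*

(i) *In the first case the cone is normal; in the second case $K$ is countable.*

(ii) *In every concave problem, $s$ is Hadamard differentiable almost everywhere and on a residual subset of $W$.*

(iii) *In every concave problem, $s$ is Gâteaux differentiable at some point of $W$.*

## 7. Conclusions

Concavity of $f$ is essential to the positive results. Let $(\varphi,\xi)$ be admissible, and let $\eta$ be any Lipschitz curve in $\ker\varphi\cap\ker\xi$. The shear $f(x)=x-\eta(\xi(x))$ maps $X=\{\varphi\le0\}$ onto itself, satisfies (H1)–(H3), and has solutions $s=g+\eta\circ\xi\circ g$. Every Banach space without the Radon–Nikodým property contains a nowhere differentiable Lipschitz curve [3, Chapter 5]. So for general objectives with $Z=Y$, no choice of ordering cone allows [14, Theorem 5.2] to be extended beyond that property. For concave objectives, Proposition 6.1 does go beyond it, for instance to convergent sequences of criteria with the Pareto order.

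Two questions remain unsettled here. We have proved that (iv) implies (i) in Theorem 5.1 only for the spaces listed there. We also do not know whether a concave problem can have nowhere Gâteaux differentiable solutions when its cone has a bounded base. By Propositions 5.1 and 6.1, the outcome space would have to be nonreflexive and have a nonseparable dual.
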